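\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\im}{\mathrm{im}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\grad}{\operatorname{grad}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
\Large\bf
The exact limits of explicit and implicit bias reduction
via complex geometry
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\small

{\bf Abstract.}
The smallest bias that an efficient estimator of a generic estimand can
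have is determined on the exponential scale for complete analytic models.
This is done both for unrestricted estimators and for estimators that,
like plug-in estimators, stay in a prescribed bounded range. In each case
the optimal rate is read off from a plurisubharmonic extremal function on
the complexified model manifold. The first rate also gives the exact
threshold for efficient estimation of an average over exponentially many
strata. Applications to logistic regression, the shrinkage factor of a
mixed-effects model, and geodesic distances are given.

\smallskip

{\it Key Words.}
Bias reduction, extremal function, incidental parameters, information
geometry, plug-in estimator, shrinkage

\smallskip

2020 {\it Mathematics Subject Classification Numbers.}
Primary 62F12; Secondary 62B11, 32U35, 32E30

\normalsize

\section{Introduction}

Let $x_1,\ldots,x_n$ be independent observations from a density $p_\xi$ on
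a sample space $\mathcal X$, with a $d$-dimensional parameter $\xi$.
Estimators will be assessed uniformly over a compact set $K$ of parameter
values. An {\it estimand} is the value $f(\xi)$ of a continuous function
$f:K\to\R$. For a sequence of estimators $\delta=(\delta_n)$, put
\[
  b_n:=\sup_{\xi\in K}|\E_\xi\delta_n-f(\xi)|,\qquad
  e(\delta):=\liminf_{n\to\infty}\frac1n\log\frac1{b_n},
\]
and call $e(\delta)$ the {\it bias exponent}. This paper finds the largest
possible bias exponent.

The maximum likelihood estimator typically has bias of order $n^{-1}$.
Firth \cite{Fir93} removed this term for the parameter itself. Hirose and
Mano \cite{HM20} removed it for a generic estimand by the plug-in
estimator $f(\hat\xi)$, where $\hat\xi$ maximizes a likelihood with a
penalty adapted to $f$, and they noted that the scheme can be continued to
higher orders. Arbitrary powers of $n^{-1}$ can also be removed by
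iterating the bootstrap or the jackknife \cite{JH20,KZ21}, and the order
of correction may grow with $n$ \cite{CK26}. The process must meet an
obstruction, however. Most estimands have no unbiased estimator, and at a
fixed sample size the variance then diverges as the bias is forced to zero
\cite{DS89}.

There is a second obstruction. Kosmidis \cite{Kos14} divides bias
reduction into {\it explicit} methods, which subtract an estimate of the
bias, and {\it implicit} methods, which solve a modified equation. Hirose
and Mano argue for the latter because a plug-in estimator never leaves the
range of the estimand. Their motivating examples, an event frequency in
logistic regression and a shrinkage factor in small-area estimation
\cite{HL18}, both lie in $(0,1)$. Staying in the range can conflict with
unbiasedness \cite{Hoe84}. In what follows ``explicit'' refers to
unrestricted estimators and ``implicit'' to range-preserving ones.

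Two questions arise. 1) How far can the bias of a generic estimand be
reduced, by any method, without losing efficiency? 2) How far can it be
reduced if the estimator has to stay in the range?

Both answers take the same form. The model determines an increasing family
of domains $\Omega_s$, $s>0$, of complex parameter values, one family for
each question. The optimal exponent is the value of $s$ at which
$\Omega_s$ first meets a singularity of $f$. For the second question, a
real parameter value at which the analytic continuation of $f$ reaches an
end of the range also counts as a singularity. The model need not be an
exponential family, and the optimal exponents are attained by efficient
estimators.

The closest earlier results are the following. For Bernoulli trials, Nacu
and Peres \cite{NP05} showed that a coin with probability $f(p)$ can be
simulated with exponential tails exactly when $f$ is analytic. This gives
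range-preserving estimators with some positive bias exponent. Polyanskiy
and Wu \cite{PW19} reduced minimax estimation of an average over strata to
a bias--variance optimization, and evaluated it by complex analysis for
particular functionals in binomial and Poisson mixtures. The mathematical
prototype of the results below is the Bernstein--Walsh--Siciak theorem on
polynomial approximation. From that theory we borrow weighted extremal
functions, the telescoping argument for the converse, and Oka's lifting of
a polyhedron to a polydisc \cite{Sic81,Kli91,Hor90}. To our knowledge, the
optimal exponent for general models and estimands was not known for either
question.

The paper is arranged as follows. Section~\ref{s:main} states the main
results. Section~\ref{s:per} gives a closed formula for model manifolds
with periodic geodesics. Section~\ref{s:exam} treats estimands of the
three kinds considered in \cite{HM20}, and Section~\ref{s:disc} is a
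discussion. Proofs are collected in the appendices.

\section{Geometry of the limits of bias reduction}\label{s:main}

Section~\ref{ss:pre} introduces the complexified model and the domains
$\Omega_s$. Sections~\ref{ss:ex} and \ref{ss:im} answer the two questions,
and Section~\ref{ss:ns} gives a consequence for incidental parameters.

\subsection{Complex geometric preliminaries}\label{ss:pre}

For background on several complex variables and plurisubharmonic (psh)
functions, see \cite{Hor90,Kli91}. Densities are taken with respect to a
probability measure $\nu$. We assume the following.

\begin{itemize}
\item[C1:] $D$ is a connected complex manifold of dimension $d$. The map
$z\mapsto p_z$ from $D$ to the complex space $L^1(\nu)$ is holomorphic and
injective, has injective differential, and satisfies $\int p_z\,d\nu=1$.
We write $\Xi:=\{z\in D:p_z\ge0\}$.
\item[C2:] If $\{p_z:z\in A\}$ is uniformly integrable, then $A$ is
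relatively compact in $D$.
\item[C3:] $K\subset\Xi$ is compact, and each of its points is the origin
of a holomorphic chart in which $K$ contains a real cube $[0,\epsilon]^d$.
For each $x$, the function $\xi\mapsto p_\xi(x)$ is continuous on $K$.
\end{itemize}

We call a model satisfying C1 and C2 a {\it complete analytic model}.
Condition C2 says that the densities degenerate at the boundary of $D$. In
particular, $\Xi$ can be larger than the nominal parameter space. For
example, it may contain negative values of a variance component.

Two {\it weights} measure how far the complex density $p_z$ is from being
a real one:
\begin{equation}\label{weights}
  Q_{\im}(z):=\log\int|p_z|\,d\nu,\qquad
  Q_{\ex}(z):=\frac12\log\inf_\pi\int\frac{|p_z|^2}{r_\pi}\,d\nu .
\end{equation}
Here $\pi$ runs over probability measures on $K$,
$r_\pi:=\exp\int\log p_\xi\,\pi(d\xi)$, and $0/0=0$. Both weights are
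nonnegative, and their zero sets are $\Xi$ and $K$, respectively
(Lemma~\ref{l:weight}).

If $f$ is holomorphic near $K$ and real on $K$, its Cram\'er--Rao bound at
$\xi\in K$ is
\begin{equation}\label{cr}
  |\grad f|^2:=\inf\{\var_\xi h:\ h:\mathcal X\to\R\text{ bounded},\
  d(\E_zh)=df\text{ at }z=\xi\},
\end{equation}
where $\E_zh:=\int hp_z\,d\nu$. When the Fisher information is finite,
this is the squared length of the gradient in the Fisher metric. The form
\eqref{cr} also covers the faces of the multinomial simplex. A sequence
$\delta$ is {\it efficient} if $b_n=o(n^{-1/2})$ and
$n\var_\xi\delta_n\to|\grad f|^2$ uniformly on $K$. Two regularity
conditions are used, the second only for implicit methods.

\begin{itemize}
\item[C4:] $Q_{\ex}:D\to[0,\infty]$ is continuous, and the bounds
\eqref{cr} are continuous on $K$.
\item[C5:] Near each $\xi\in\Xi$ we have $p_z=p_\xi\omega_z^2$, where
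$z\mapsto\omega_z$ is holomorphic into $L^4(P_\xi)$.
\end{itemize}

Appendix~\ref{a:ver} verifies the conditions for regular continuous
exponential families, their closed analytic curved subfamilies, and
Student's location-scale families. The multinomial model satisfies C1--C4.

\begin{definition}
Let $Q$ be one of the two weights. For $s>0$, put
\begin{equation}\label{extremal}
  u_s:=\sup\{v:\ v\text{ psh on }D,\ v\le Q\text{ on }D,\
  v\le-s\text{ on }K\},\qquad \Omega_s:=\{u_s<0\}.
\end{equation}
A superscript $\ex$ or $\im$ indicates the weight. We say that $f$
{\it continues} to an open set containing $K$ if some holomorphic function
on that set equals $f$ on $K$.
\end{definition}

For $d=1$, \eqref{extremal} is an obstacle problem in the plane. The next
proposition is proved in Appendix~\ref{a:ext}.

\begin{proposition}\label{p:dom}
Assume C1--C4, and also C5 if $Q=Q_{\im}$.
\begin{itemize}
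\item[(i)] $u_s:D\to[-s,\infty]$ is continuous, is psh where it is finite,
equals $-s$ on $K$, and satisfies $Q-s\le u_s\le Q$.
\item[(ii)] $\Omega_s$ is relatively compact, and each of its components
meets $K$.
\item[(iii)] If $s<s'$, then $\overline\Omega_s\subset\Omega_{s'}$.
Moreover, $\{u_s^{\ex}<c\}\subset\Omega_{s'}^{\ex}$ for some $c>0$.
\end{itemize}
\end{proposition}

By (ii) and C3, a continuation to $\Omega_s$ is unique. We denote it by
$f$ as well.

\subsection{The limit for explicit methods}\label{ss:ex}

The first main result is the following. Its proof is in
Appendix~\ref{a:ex}. Throughout, $\sup\emptyset=0$.

\begin{theorem}\label{t:ex}
Assume C1--C4, and put
\[
  \mathcal E_{\ex}(f):=\sup\{s>0:\ f\text{ continues to }\Omega_s^{\ex}\}.
\]
\begin{itemize}
\item[(i)] If $\sup_K\var_\xi\delta_n\le e^{o(n)}$, then
$e(\delta)\le\mathcal E_{\ex}(f)$.
\item[(ii)] If $\mathcal E_{\ex}(f)>0$, then there is an efficient
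sequence with $e(\delta)=\mathcal E_{\ex}(f)$.
\item[(iii)] Let $0\le a<s$. Estimators with
\[
  \sup_K\var_\xi\delta_n\le e^{2na+o(n)}\quad\text{and}\quad
  b_n\le e^{-n(s-a)+o(n)}
\]
exist if and only if $f$ continues to $\{u_s^{\ex}<-a\}$.
\end{itemize}
\end{theorem}

Thus bias reduction costs nothing in first-order variance up to the
exponent $\mathcal E_{\ex}(f)$. Any larger exponent requires exponentially
large variance, at the rate given by (iii). The extreme cases are as
follows.

\begin{corollary}\label{c:tri}
Under C1--C4, $\mathcal E_{\ex}(f)>0$ if and only if $f$ continues to a
neighborhood of $K$. Further, $\mathcal E_{\ex}(f)=\infty$ if and only if
$f$ continues to the union of the components of $\{Q_{\ex}<\infty\}$ that
meet $K$.
\end{corollary}

\subsection{The limit for implicit methods}\label{ss:im}

Let $I$ be a bounded open interval containing $f(K)$. Suppose that $f$ is
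continuous on a nominal parameter space and has range $I$ there. Then the
plug-in estimators $f(\hat\xi)$ are exactly the estimators with values in
$I$, and allowing $\hat\xi$ to reach the boundary gives values in
$\overline I$. Part (i) of the second main result therefore applies to
every penalized likelihood, whatever the penalty. The proof is in
Appendix~\ref{a:im}.

\begin{theorem}\label{t:im}
Assume C1--C5, and put
\[
  \mathcal E_{\im}(f,I):=\sup\{s>0:\ f\text{ continues to }\Omega_s^{\im}
  \text{ and }f(\Omega_s^{\im}\cap\Xi)\subset I\}.
\]
\begin{itemize}
\item[(i)] If every $\delta_n$ takes values in $\overline I$, then
$e(\delta)\le\mathcal E_{\im}(f,I)$.
\item[(ii)] If $\mathcal E_{\im}(f,I)>0$, then there is an efficient
sequence with values in $I$ and $e(\delta)=\mathcal E_{\im}(f,I)$.
\end{itemize}
\end{theorem}

The two theorems imply $\mathcal E_{\im}\le\mathcal E_{\ex}$. The
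inequality can be strict because the weights differ
(Section~\ref{ss:circ}), or because the continuation of $f$ leaves the
range (Section~\ref{ss:shr}).

Both proofs rest on Proposition~\ref{p:key}. It shows that the supremum
\eqref{extremal} is unchanged when $v$ is restricted to the functions
$m^{-1}\log|\E_zh|$, where $h$ is a suitably normalized statistic of $m$
observations. The estimand can then be expanded as a power series in
finitely many such expectations, and each term can be estimated without
bias. For implicit methods this alone bounds the estimator only by
$e^{o(n)}$. A second construction is needed, in which a range-preserving
pilot estimator receives a uniformly exponentially small correction.

\subsection{Averages over many strata}\label{ss:ns}

Exponentially small biases matter when many estimates are averaged, since
the variance is reduced by averaging and the bias is not. This is the
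incidental parameter problem of Neyman and Scott \cite{NS48}; see
\cite{DW23} for corrections of high order. Consider $N$ independent strata
with unknown parameters $\xi_1,\ldots,\xi_N\in K$ and $n$ observations in
each. Let $\mathcal R_{N,n}$ be the minimax mean squared error for
$N^{-1}\sum_if(\xi_i)$ over all estimators. The following is proved in
Appendix~\ref{a:ex}.

\begin{corollary}\label{c:ns}
Assume C1--C4, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $N\le e^{2sn}$ with $0<s<\mathcal E_{\ex}(f)$, then some
estimator has mean squared error
$(Nn)^{-1}\{N^{-1}\sum_i|\grad f|^2(\xi_i)+o(1)\}$, uniformly on $K^N$.
\item[(ii)] If $N=\lceil e^{2sn}\rceil$ with $s>\mathcal E_{\ex}(f)$, then
$\limsup_n n^{-1}\log(N\mathcal R_{N,n})>0$.
\end{itemize}
\end{corollary}

The critical stratum size is therefore $n=\log N/\{2\mathcal E_{\ex}(f)\}$.
Above it the Cram\'er--Rao bound is attained. Below it even the rate
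$N^{-1/2}$ is unattainable.

\section{Model manifolds with periodic geodesics}\label{s:per}

The extremal problem can be solved when the weight depends only on the
imaginary distance from $K$. The proof of the following is in
Appendix~\ref{a:exam}.

\begin{proposition}\label{p:per}
Assume the conditions of Theorem~\ref{t:ex} or \ref{t:im}. Let $\tau\ge0$
be a continuous psh function on $D$ with zero set $K$. Suppose that every
point of $D$ lies on a holomorphic curve $\gamma:\C\to D$ that has a real
period and satisfies $\tau(\gamma(t))=|\Im t|$. Suppose also that the
weight is $Q=\Lambda(\tau)$, with $\Lambda$ convex and strictly
increasing. Let $\rho$ be the supremum of the $r$ such that $f$ continues
to $\{\tau<r\}$. If $0<\rho<\infty$, the optimal exponent for $Q$ is
\begin{equation}\label{closed}
  \mathcal E=\inf_{y>\rho}\frac{\rho\,\Lambda(y)}{y-\rho}.
\end{equation}
\end{proposition}

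\subsection{The multinomial model}\label{ss:mult}

Let $D=\{z\in\C^{d+1}:\sum_jz_j=1\}$, and let $K$ be the closed simplex.
Then $Q_{\ex}=Q_{\im}=\log\sum_j|z_j|$. Indeed, $r_\pi$ has mass at most
one, so the Cauchy--Schwarz inequality gives $Q_{\ex}\ge Q_{\im}$. Equality
holds when $\pi$ is the point mass at the vector proportional to $(|z_j|)$.

The unit-speed geodesics of the Fisher metric, reflected at the faces, are
\[
  \gamma_j(t)=\{a_j\cos(t/2)+b_j\sin(t/2)\}^2,
\]
where $a,b\in\R^{d+1}$ are orthonormal. For complex $t$ we have
$\sum_j|\gamma_j(t)|=\cosh\Im t$. These curves cover $D$, because
$(\sqrt{z_j})=A+iB$ satisfies $|A|^2-|B|^2=1$ and $A\cdot B=0$. The
function $\tau=\operatorname{arccosh}\sum_j|z_j|$ is psh, being the Siciak
extremal function of the simplex \cite{Bar92,Kli91}. Hence, for any number
of cells,
\begin{equation}\label{mult}
  \mathcal E_{\ex}(f)=\inf_{y>\rho}\frac{\rho\log\cosh y}{y-\rho},
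\end{equation}
where $\rho$ is the imaginary geodesic distance to the nearest singularity
of $f$. This equals $\rho$ when $\rho\ge\log2$. It is smaller than $\rho$
when $\rho<\log2$, and is asymptotic to $2\rho^2$ as $\rho\to0$.

\subsection{A curved model}\label{ss:circ}

Consider the bivariate normal distribution with identity covariance and
mean $\mu(z)=R(\cos z,\sin z)$. Here $D=\C/2\pi\mathbb Z$, $K=\Xi$ is the
circle, and $\tau=|\Im z|$. If $\bar\mu$ is the mean of $\mu$ under $\pi$,
the logarithm of the second integral in \eqref{weights} is
\[
  |\Im\mu|^2+|\Re\mu-\bar\mu|^2+(R^2-|\bar\mu|^2)/2 .
\]
Minimizing over $|\bar\mu|\le R$, we find
\[
  \Lambda_{\im}(y)=\frac{R^2}2\sinh^2y,\qquad
  \Lambda_{\ex}(y)=\Lambda_{\im}(y)+\frac{R^2}2(\cosh y-1)^2 .
\]
The infima in \eqref{closed} are attained. So
$\mathcal E_{\im}(f,I)<\mathcal E_{\ex}(f)$ for every estimand with
$0<\rho<\infty$, however wide the interval $I$ is.

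\section{Examples of estimands}\label{s:exam}

The propositions of this section are proved in Appendix~\ref{a:exam}.

\subsection{Logistic regression}

Let $n$ binary responses be observed at one design point, with event
frequency $p\in K=[0,1]$. In this model a penalized likelihood reaches the
limit for all methods.

\begin{proposition}\label{p:pen}
Let $f$ be analytic near $[0,1]$, with $f'>0$ on $[0,1]$. There are
non-random penalty functions $\tilde l_n$ of the linear predictor for which
the plug-in estimator $f(\hat p)$ is efficient and has bias exponent
$\mathcal E_{\ex}(f)$. Here $\hat p$ maximizes the penalized likelihood,
with $\hat p=0$ or $1$ if the supremum is approached at $-\infty$ or
$+\infty$.
\end{proposition}

For example, shifting the linear predictor by a known offset
$\log\lambda>0$ gives the event frequency
$f(p)=\lambda p/(1-p+\lambda p)$. Its pole $p=-1/(\lambda-1)$ gives
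\[
  \rho=\log\frac{\sqrt\lambda+1}{\sqrt\lambda-1}.
\]
By \eqref{mult}, the optimal exponent is $\rho$ for $\lambda\le9$, and is
asymptotic to $8/\lambda$ as $\lambda\to\infty$.

\subsection{Linear mixed-effects models}\label{ss:shr}

Let $x_i$ be a random effect of variance $\sigma^2$ plus an error of
variance one, so that $x_i\sim\mathrm N(0,1+\sigma^2)$. The shrinkage
factor $f=1/(1+\sigma^2)$ has range $I=(0,1)$. Take
$K=\{\sigma_0^2\le\sigma^2\le\sigma_1^2\}$ with $0<\sigma_0<\sigma_1$, and
put $a=\log(1+\sigma_0^2)$.

The estimator $(n-2)/|x|^2$ is unbiased, so $\mathcal E_{\ex}=\infty$, but
it can exceed one. The penalty of \cite[Section~4.2]{HM20}, with
maximization over $\sigma^2\ge0$, gives $\min\{1,(n-2)/|x|^2\}$. By
Laplace's method applied to the chi-squared density, the bias exponent of
this estimator is $(a-1+e^{-a})/2$. The optimum is as follows.

\begin{proposition}\label{p:shr}
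Define $\theta>0$ and $s_*$ by
\[
  \frac2\pi\int_0^\theta\frac{\arctan t}{t}\,dt=a,\qquad
  s_*=\frac12\int_0^\theta\arctan t\,dt .
\]
Then $\mathcal E_{\im}(f,I)\ge s_*$ for every $\sigma_1$, and
$\mathcal E_{\im}(f,I)\to s_*$ as $\sigma_1\to\infty$.
\end{proposition}

As $\sigma_0\to0$, the ratio of $s_*$ to the exponent of the truncated
estimator tends to $\pi^2/4$. As $\sigma_0\to\infty$, we have
$s_*\sim\pi\sigma_0^2/4$, whereas the exponent of the truncated estimator
grows only like $\log\sigma_0$.

\subsection{Location-scale families and geodesic distance}

Consider the normal family, and Student's family with densities
proportional to $\sigma^k\{(x-\mu)^2+\sigma^2\}^{-(k+1)/2}$, $k\ge1$. The
Fisher metric has the form $R^2(c^2d\mu^2+d\sigma^2)/\sigma^2$, with
$c^2=1/2$ and $c^2=(k+1)/2$, respectively. The geodesic distance $t$ from
$(0,1)$ satisfies
\[
  \cosh(t/R)=\chi:=\frac{c^2\mu^2+\sigma^2+1}{2\sigma}.
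\]
The leading bias of the estimand $t^2$ was removed in
\cite[Section~4.3]{HM20}. How much further one can go depends on the
standard density.

\begin{proposition}\label{p:geo}
Let $K$ satisfy C3. For the Cauchy family $(k=1)$,
$\mathcal E_{\ex}(t^2)=\infty$. For $k>1$ and for the normal family,
$0<\mathcal E_{\ex}(t^2)<\infty$.
\end{proposition}

In particular, in the normal family $t^2$ has no unbiased estimator with
variance bounded on $K$, for any sample size.

\section{Discussion}\label{s:disc}

Theorems~\ref{t:ex} and \ref{t:im} answer the two questions of the
Introduction. Corrections of finite order depend on the local differential
geometry of the model. The limit of bias reduction depends on the global
geometry of its complexification, and reaching it costs no first-order
efficiency.

The results have some limitations. They are asymptotic on the exponential
scale, for fixed $d$ and compact $K$. The converses exclude a better rate
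holding for all large $n$, but not along a sparse subsequence. The optimal
estimators are obtained from an extension theorem and are not in closed
form. Theorem~\ref{t:im} covers neither half-infinite ranges nor discrete
models in which $\Xi$ contains degenerate distributions. Finally,
attainment by a non-random penalty has been proved only in the setting of
Proposition~\ref{p:pen}. Whether such a penalty attains
$\mathcal E_{\im}$ in general remains open.

\appendix

\section{Proofs}

Besides elementary properties of psh functions, two facts are used.
\begin{itemize}
\item[(F1)] Let $Y$ be a closed complex submanifold of a polydisc. Then $Y$
is Stein, and every holomorphic function on $Y$ extends holomorphically to
the polydisc. The differentials of the holomorphic functions on the
polydisc that vanish on $Y$ span the conormal space at each point of $Y$.
These follow from Cartan's Theorems A and B \cite[Chapter~VII]{Hor90}.
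\item[(F2)] Let $S$ be a compact subset of a Stein manifold. If
$v(z)>\sup_Sv$ for a psh function $v$, then $|H(z)|>\sup_S|H|$ for some
holomorphic function $H$. See \cite[Theorem~4.3.4 and Section~5.2]{Hor90}
and \cite{FN80}.
\end{itemize}

\subsection{Statistics, weights, and expansions}

A {\it statistic of order $m$} is a bounded measurable function
$h:\mathcal X^m\to\C$. It is also a statistic of every larger order. Its
expectation $\E_zh=\int h\,p_z^{\otimes m}d\nu^{\otimes m}$ is holomorphic
on $D$. Products and powers of statistics are always formed on disjoint
sets of observations, so orders add and expectations multiply. By taking
powers, finitely many statistics can be given a common order without
changing the functions $m^{-1}\log|\E_zh|$. The seminorms
\[
  \|h\|_{\ex}:=\sup_{\xi\in K}(\E_\xi|h|^2)^{1/2}\ \le\
  \|h\|_{\im}:=\sup|h|
\]
are submultiplicative. A statement about $\|\cdot\|$ and $Q$ without
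subscripts applies to both matching pairs. For a vector $g$, put
$|g|:=\max_j|g_j|$.

\begin{lemma}\label{l:weight}
A statistic of order $m$ satisfies $|\E_zh|\le\|h\|e^{mQ(z)}$ whenever
$Q(z)<\infty$, and
\[
  Q(z)=\sup\{m^{-1}\log|\E_zh|:\ m\ge1,\ h\text{ of order }m,\ \|h\|\le1\}.
\]
The zero sets of $Q_{\im}$ and $Q_{\ex}$ are $\Xi$ and $K$. The sets
$\{Q_{\ex}\le c\}$ are compact.
\end{lemma}

\begin{proof}
For $Q_{\im}$ the assertions are immediate, and $m=1$ suffices. For
$Q_{\ex}$, put $Z(\pi)=\int|p_z|^2/r_\pi\,d\nu$. Jensen's inequality gives
$r_\pi^{\otimes m}\le\int p_\xi^{\otimes m}\pi(d\xi)$. The Cauchy--Schwarz
inequality then gives $|\E_zh|^2\le\|h\|_{\ex}^2Z(\pi)^m$ if
$Z(\pi)<\infty$.

For the reverse bound, let
\[
  A_k=\{x:|p_z(x)|\le k,\ \max_Kp_\xi(x)\le k\},\quad
  l_\xi=\log(p_\xi+1/k),\quad l_\pi=\int l_\xi\,\pi(d\xi),
\]
and $Z_k(\pi)=\int_{A_k}|p_z|^2e^{-l_\pi}d\nu$. The functions $Z_k$ are
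weakly continuous and increase to $Z$. By compactness, $Z$ attains its
infimum and $\min Z_k\uparrow\min Z$. Fix a large $k$ and a minimizer $\pi$
of $Z_k$. Let $q$ be the probability density proportional to
$1_{A_k}|p_z|^2e^{-l_\pi}$. Differentiating $Z_k$ towards the point mass at
$\xi$ gives $\E_q(l_\xi-l_\pi)\le0$ for every $\xi\in K$. By the uniform
law of large numbers, for $\epsilon>0$ the set
\[
  T_m=\Big\{x\in A_k^m:\ \sum_i(l_\xi-l_\pi)(x_i)\le\epsilon m
  \text{ for all }\xi\in K\Big\}
\]
has $q^{\otimes m}(T_m)\to1$. The statistic
$h=1_{T_m}\prod_i\overline{p_z(x_i)}e^{-l_\pi(x_i)}$ satisfies
\[
  \E_zh=Z_k(\pi)^mq^{\otimes m}(T_m),\qquad
  \|h\|_{\ex}^2\le e^{\epsilon m}Z_k(\pi)^m .
\]
Letting $m\to\infty$, $\epsilon\to0$, and $k\to\infty$ proves the formula.

Taking $h=1$ shows $Q_{\ex}\ge0$, and point masses show $Q_{\ex}=0$ on $K$.
Suppose $Z(\pi)=1$. Then $\int|p_z-r_\pi|^2/r_\pi=\int r_\pi-1\le0$. Hence
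$p_z=r_\pi$, and Jensen's inequality for $r_\pi$ is an equality almost
everywhere. So $p_z=p_\xi$ for $\xi$ in the support of $\pi$, and $z\in K$.
Finally, $Q_{\ex}(z)\le c$ implies
$\int_A|p_z|\le e^c\sup_KP_\xi(A)^{1/2}$ for all $A$. Since a compact subset
of $L^1$ is uniformly integrable, C2 and the lower semicontinuity of
$Q_{\ex}$ give compactness.
\end{proof}

The next lemma is a graded form of Oka's lifting.

\begin{lemma}\label{l:oka}
Let $G\Subset D$ be open. Let $g:D\to\C^N$ be holomorphic, be injective
with injective differential on $\overline G$, and satisfy $|g|\ge1$ on
$\partial G$. Then $g$ embeds $\Pi=\{z\in G:|g|<1\}$ as a closed
submanifold of the unit polydisc.

Let $\ell=(1,\ell_1,\ldots,\ell_M)$ be holomorphic on $D$, and let $R_j$,
$j\ge0$, be holomorphic on $\Pi$ with $|R_j|\le C|\ell|^j$. Then on $\Pi$
\[
  R_j=\sum_{|\alpha|=j}\sum_\beta c_{\alpha\beta}\ell^\alpha g^\beta,
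  \qquad\text{where}\quad
  \sum_{\alpha,\beta}|c_{\alpha\beta}|\theta^{|\alpha|+|\beta|}<\infty
  \ \text{ for all }\theta\in(0,1).
\]
Here $|\alpha|$ is the sum of the entries of the multi-index $\alpha$.
\end{lemma}

\begin{proof}
The set $\{z\in G:|g|\le\theta\}$ is compact for $\theta<1$, which gives
the first assertion. Likewise, $(z,t)\mapsto(t\ell(z),g(z))$ embeds
$\{(z,t)\in\Pi\times\C:|t||\ell(z)|<1\}$ properly in a unit polydisc.
Extend the holomorphic function $\sum_jt^jR_j(z)$ by (F1), take the Taylor
series of the extension, and compare coefficients of $t^j$.
\end{proof}

By C1 and compactness, there are finitely many real statistics of order one
whose expectations form an injective map with injective differential on
$\overline G$. Appending sufficiently small multiples of them to a family
of statistics preserves the upper bounds imposed on that family. We do this
whenever Lemma~\ref{l:oka} is applied, so only the condition on
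$\partial G$ needs checking. A hat denotes a statistic with the given
expectation, as in $g(z)=\E_z\hat g$.

\begin{lemma}\label{l:esc}
Let $L\subset D$ be compact and $B>0$. For every $z$ outside some compact
set there is a statistic $h$, of some order $m$, with
$\|h\|_{\im}\le e^m$, $|\E_zh|>1$, and $\sup_{y\in L}|\E_yh|\le e^{-Bm}$.
\end{lemma}

\begin{proof}
Put $\lambda(A)=\sup_{y\in L}\int_A|p_y|$. Suppose that for some $A$ and
$m\ge1$,
\[
  \int_A|p_z|\ge2\max\{e^{-m},e^{Bm}\lambda(A)\}.
\]
Then $h=2\cdot1_A\,\overline{\operatorname{sgn}p_z}/\int_A|p_z|$, regarded
as a statistic of order $m$, has the required properties. The remaining $z$
satisfy the opposite inequality for all $A$ and $m$. Since $\lambda$ is
bounded and $\lambda(A)\to0$ as $\nu(A)\to0$, their densities are uniformly
integrable. Now apply C2.
\end{proof}

\subsection{Section~\ref{ss:pre}: The extremal function}\label{a:ext}

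Call a function $v$ in \eqref{extremal} a {\it competitor}.

\begin{proposition}\label{p:key}
The value $u_s(z)$ is the supremum of $m^{-1}\log|\E_zh|$ over all $m$ and
all statistics $h$ of order $m$ with $\|h\|\le1$ and
$\sup_K|\E_\xi h|\le e^{-ms}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:weight}, each of these functions is a competitor. Using
$e^{-ms}h$ with $\|h\|\le1$ shows that their supremum is at least $Q-s$.
It remains to treat a point $z_0$ with $Q_0:=Q(z_0)<\infty$ and a
competitor $v$. Replacing $v$ by $\max(v,-s)$, assume $v\ge-s$. Fix
$\epsilon\in(0,1)$, choose $B$ with $\epsilon(B-1)\ge Q_0+s+5$, and put
$L=K\cup\{z_0\}$.

Take an open $G\Subset D$ containing $L$ and the compact set of
Lemma~\ref{l:esc}. Cover $\partial G$ using that lemma. Cover
$\overline G$ using Lemma~\ref{l:weight} and the upper semicontinuity of
$v$. After taking powers, we obtain finite families $\hat g$ and
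$\hat\ell$ of a common order $m$, with $\hat\ell_0=1$, such that
\begin{gather*}
  \|\hat g_i\|\le e^m,\qquad |g|\ge2\text{ on }\partial G,\qquad
  |g|\le e^{-Bm}\text{ on }L,\\
  \|\hat\ell_i\|\le1,\qquad
  \log|\ell|\ge m(v-\epsilon)\text{ on }\overline G .
\end{gather*}

We first replace $v$ by a holomorphic function. The manifold
$\{z\in G:|g|<2\}\times\C$ is Stein. The psh function
$\log|t|+m(v(z)-\epsilon)$ is nonpositive on its compact subset
\[
  S=\{(z,t):z\in G,\ |g(z)|\le1,\ |t||\ell(z)|\le1\}
  \cup\big(K\times\{|t|\le e^{ms}\}\big),
\]
and is positive at $(z_0,t_0)$, where $t_0=e^{-m(v(z_0)-2\epsilon)}$. By
(F2) and taking a power, there is a holomorphic $H=\sum_kF_k(z)t^k$ with
$|H|\le1$ on $S$ and $|H(z_0,t_0)|>\sum_{k\ge0}e^{-mk\epsilon}$. Cauchy's
estimate gives $|F_kt^k|\le1$ on $S$. Some $k$ satisfies
$|F_k(z_0)|t_0^k>e^{-mk\epsilon}$, and $k\ne0$ because $(z_0,0)\in S$. With
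$\Pi=\{z\in G:|g|<1\}$, the function $F=F_k$ therefore satisfies
\[
  |F|\le|\ell|^k\text{ on }\Pi,\qquad |F|\le e^{-mks}\text{ on }K,\qquad
  |F(z_0)|\ge e^{mk(v(z_0)-3\epsilon)} .
\]

We next approximate powers of $F$ by expectations. Apply
Lemma~\ref{l:oka} with $R_j=F^{j/k}$ if $k$ divides $j$, and $R_j=0$
otherwise. For $j$ divisible by $k$, put
\[
  h_j=\sum_{|\alpha|=j,\ |\beta|\le\epsilon j}
  c_{\alpha\beta}\hat\ell^\alpha\hat g^\beta ,
\]
a statistic of order $m_j=m(j+\lfloor\epsilon j\rfloor)$. Use
$\theta=e^{-m\epsilon}$, and note that $|\ell|\le e^{mQ_0}$ on $L$. Then
\[
  \|h_j\|\le Ce^{3\epsilon mj},\qquad
  \sup_L|R_j-\E_zh_j|\le Ce^{mj\{Q_0+1-\epsilon(B-1)\}}
  \le Ce^{-mj(s+4)} .
\]
For large $j$, the statistic $h=e^{-\epsilon(s+4)mj}h_j$ therefore
satisfies $\|h\|\le1$ and $\sup_K|\E_\xi h|\le e^{-m_js}$. The error at
$z_0$ is negligible because $v(z_0)-3\epsilon>-s-4$. Hence
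\[
  \liminf_j\frac1{m_j}\log|\E_{z_0}h|
  \ge\frac{v(z_0)-\epsilon(s+7)}{1+\epsilon}.
\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dom}]
We first show that $v\le u_s$ whenever $v$ obeys the two constraints and is
psh only on the open set $\{Q<\infty\}$. This concerns $Q_{\ex}$, and we
may assume $v\ge-s$. Let $0<\lambda<1$, and take $M$ with
$\lambda(M+s)<M-1$. By Lemma~\ref{l:weight}, there is a continuous psh
function $q\le Q$ on $D$ with $q>M-1$ on the compact set $\{Q=M\}$. The
function equal to $\max\{\lambda(v+s),q\}-s$ on $\{Q<M\}$ and to $q-s$
elsewhere is a competitor. Let $M\to\infty$ and $\lambda\to1$.

(i) Proposition~\ref{p:key} and its proof show that $u_s$ is lower
semicontinuous and at least $Q-s$. On $\{Q<\infty\}$, the upper
regularization $u_s^*$ is psh and at most $Q$. At a point of $K$, rescale
the chart in C3 so that $Q\le1$ on the unit polydisc and
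$[0,1/2]^d\subset K$. Let $\omega$ be the harmonic measure of $[0,1/2]$ in
the unit disc. The two-constants theorem, applied in each variable in turn,
gives
\[
  u_s(z)\le1-(1+s)\prod_j\omega(z_j).
\]
Since $\omega(z_j)\to1$ as $z_j\to0$, we have $u_s^*\le-s$ on $K$. Thus
$u_s^*\le u_s$, which proves (i).

(ii) We have $\Omega_s\subset\{Q<s\}$, which gives relative compactness for
$Q_{\ex}$. For $Q_{\im}$, let $z_0\in\Omega_s$ and $A\subset\mathcal X$.
Put $a=\int_A|p_{z_0}|/\int|p_{z_0}|$. Let $h_1$ and $h_2$ be
$\overline{\operatorname{sgn}p_{z_0}}$ multiplied by $1_A$ and $1_{A^c}$,
and define
\[
  v(z)=a\log\frac{|\E_zh_1|}{a}+(1-a)\log\frac{|\E_zh_2|}{1-a},
\]
omitting a term with coefficient zero. Concavity of the logarithm gives
$v\le Q$. Also $v(z_0)=Q(z_0)\ge0$, so $v$ is not a competitor. Since
$v(\xi)\le a\log P_\xi(A)+\log2$ on $K$, it follows that
\[
  a\log\{1/\sup_KP_\xi(A)\}\le s+\log2 .
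\]
Together with $\int|p_{z_0}|<e^s$, this gives uniform integrability over
$\Omega_s$, and C2 applies.

If a component of $\Omega_s$ missed $K$, replacing $u_s$ by zero on it
would give a larger psh function obeying the constraints. This is
impossible.

(iii) The weight is psh where finite, by Lemma~\ref{l:weight} and
continuity. With $\lambda=s/s'$, we therefore have
$u_s\ge\lambda u_{s'}+(1-\lambda)Q$. So $z_0\notin\Omega_{s'}$ and
$Q(z_0)>0$ imply $u_s(z_0)>0$. As $Q_{\ex}$ vanishes only on $K$, this
gives $\{u_s^{\ex}\le0\}\subset\Omega_{s'}^{\ex}$. Compactness of the
sublevel sets completes the proof for $Q_{\ex}$.

For $Q_{\im}$ it remains to treat $z_0\in\Xi\setminus\Omega_{s'}$. By C5,
$Q=\log\|\omega_z\|_{L^2}^2$ is smooth near $z_0$. It is strictly psh
there. Indeed, a null direction of its complex Hessian would give
$\partial p_z=cp_z$, and integration gives $c=0$, contrary to C1. Take a
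small coordinate ball centered at $z_0=0$ whose closure misses $K$. The
function $\varphi=u_{s'}-Q$ is continuous and nonpositive, and
$\varphi(0)=0$. For small $\eta>0$, and then for all sufficiently small
$y\in\C^d$, consider
\begin{align*}
  v_y(z)&=Q(z)+\lambda\varphi(z-y)-\eta\|z-y\|_2^2\\
  &=\lambda u_{s'}(z-y)+\{Q(z)-\lambda Q(z-y)-\eta\|z-y\|_2^2\}.
\end{align*}
It is psh on the ball, is at most $Q$, and is smaller than
$Q+\lambda\varphi$ on the boundary sphere. Gluing it to $Q+\lambda\varphi$
by taking the maximum gives a competitor for $u_s$. Hence
$u_s(y)\ge v_y(y)=Q(y)\ge0$ for all small $y$, and
$z_0\notin\overline\Omega_s$.
\end{proof}

\subsection{Sections~\ref{ss:ex} and \ref{ss:ns}: Explicit methods}
\label{a:ex}

For a statistic $\phi$ of order $r\le n$, let $U_n\phi$ be its average over
ordered $r$-tuples of distinct observations.

\begin{lemma}\label{l:eff}
Let $g=\E_z\hat g$ and $\Pi\supset K$ be as in Lemma~\ref{l:oka}, where
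$\hat g$ has order $m$ and $\max_i\|\hat g_i\|_{\ex}<1$. Suppose that $f$
continues to $\Pi$, and let $\epsilon>0$. After appending arbitrarily small
statistics to $\hat g$, we can write $f=\Phi(g)$ on $\Pi$, where
$\Phi(w)=\sum_\beta c_\beta w^\beta$ is holomorphic on the unit polydisc
and has the following property. If
$\phi_j=\sum_{|\beta|=j}c_\beta\hat g^\beta$, $j_n\to\infty$, and
$mj_n\le n$, then
\[
  \limsup_n\sup_K\Big|n\var_\xi\Big(\Re\sum_{j\le j_n}U_n\phi_j\Big)
  -|\grad f|^2\Big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
For $\phi$ of order $r$, put
$(H_\xi\phi)(x)=\sum_{i=1}^r\{\E_\xi(\phi\mid x_i=x)-\E_\xi\phi\}$. In
Hoeffding's decomposition \cite{Hoe48}, passing from $U_r\phi$ to $U_n\phi$
multiplies the variance of the $k$-th component by
$\binom rk/\binom nk\le(r/n)^k$. Hence, in $L^2(P_\xi)$,
\[
  \|H_\xi\phi\|\le\sqrt r\,\|\phi\|_{\ex},\qquad
  \Big\|U_n\phi-\E_\xi\phi-\frac1n\sum_iH_\xi\phi(x_i)\Big\|
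  \le\frac rn\|\phi\|_{\ex}.
\]
For any extension $\Phi$ given by (F1), $\|\phi_j\|_{\ex}$ decays
geometrically. The operator $H_\xi$ obeys Leibniz's rule. So $n$ times the
variance in the assertion converges uniformly to the variance of
\begin{equation}\label{infl}
  \Re\sum_i\partial_i\Phi(g(\xi))\,H_\xi\hat g_i .
\end{equation}

It remains to choose $\Phi$. At $\xi_0\in K$, take an $h$ that nearly
attains \eqref{cr}. Take also $d$ real statistics of order one whose
expectations are local coordinates. Adding a combination of these to $h$
keeps the constraint in \eqref{cr} valid at nearby points of $K$. The
coefficients are continuous and vanish at $\xi_0$. They are real, since all
the differentials involved are real in the charts of C3. By C4, convexity
of the variance, and a partition of unity, we obtain finitely many real
statistics $h_i$ and continuous real functions $a_i$ such that
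$h_\xi=\sum_ia_i(\xi)h_i$ satisfies the constraint at $\xi$ and
\[
  |\grad f|^2\le\var_\xi h_\xi\le|\grad f|^2+\epsilon/2\quad\text{on }K .
\]

Append the statistics $\eta h_i$ to $\hat g$, with $\eta>0$ small, and let
$\Phi_0$ be any extension of $f$. Let $\vartheta(\xi)$ be the covector with
entries $a_i(\xi)/\eta$ in the new coordinates and zero elsewhere. Then
$\vartheta-d\Phi_0$ is a continuous conormal field along $g(K)$. By (F1)
and compactness, it equals a finite sum $\sum_kb_k\,dq_k$, where the $b_k$
are continuous on $g(K)$ and the $q_k$ are holomorphic on the polydisc and
vanish on $g(\Pi)$. The appended real coordinates separate the points of
$K$. By the Stone--Weierstrass theorem, each $b_k$ is uniformly
approximable by polynomials $B_k$. Then $\Phi=\Phi_0+\sum_kB_kq_k$ extends
$f$, and \eqref{infl} can be made uniformly as close as we wish to
$h_\xi-\E_\xi h_\xi$.
\end{proof}

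\begin{proof}[Proof of Theorem~\ref{t:ex}]
Suppose that estimators as in (iii) exist. Then
$\|\delta_n\|_{\ex}\le e^{na+o(n)}$. Truncation at level $M$ changes the
expectations on $K$ by at most $\|\delta_n\|_{\ex}^2/M$, so we may assume
that each $\delta_n$ is bounded. By Lemma~\ref{l:weight}, the function
$n^{-1}\log|\E_z(\delta_n-\delta_{n-1})|-a-o(1)$ is a competitor, with
$o(1)$ independent of $z$. Thus
\begin{equation}\label{tele}
  |\E_z\delta_n-\E_z\delta_{n-1}|\le e^{n\{a+u_s(z)\}+o(n)} .
\end{equation}
Therefore $\E_z\delta_n$ converges locally uniformly on $\{u_s<-a\}$, and
the limit continues $f$. This proves necessity in (iii). Taking $a=0$ and
$s<e(\delta)$ proves (i).

Conversely, suppose that $f$ continues to $\{u_s<c\}$, where $c>-s$. Fix
$-s<c_1<c_2<c_3<c$, and put $G=\{u_s<c_3\}$. Apply Proposition~\ref{p:key}
at the points of the compact set $\partial G$, pass to a common order $m$,
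and multiply the statistics by $e^{-mc_2}$. This gives $\hat g$ with
\[
  |g|\ge1\text{ on }\partial G,\qquad\|\hat g_i\|_{\ex}\le e^{-mc_2},\qquad
  |g|\le e^{-m(s+c_2)}\text{ on }K .
\]
Write $f=\sum_\beta c_\beta g^\beta$ on $\Pi\supset K$ by (F1), and define
\begin{equation}\label{series}
  \phi_j=\sum_{|\beta|=j}c_\beta\hat g^\beta,\qquad
  \delta_n=\Re\sum_{mj\le n}U_n\phi_j .
\end{equation}
Since $\sum_{|\beta|=j}|c_\beta|\le Ce^{mj(c_2-c_1)}$, we have
$\|\phi_j\|_{\ex}\le Ce^{-mjc_1}$ and $|\E_\xi\phi_j|\le Ce^{-mj(s+c_1)}$
on $K$. Hence
\[
  b_n\le Ce^{-n(s+c_1)},\qquad
  \|\delta_n\|_{\ex}\le Cn\,e^{n\max(-c_1,0)} .
\]
Taking $c=-a$ and letting $c_1\uparrow c$ slowly with $n$ proves (iii).

If $s<\mathcal E_{\ex}(f)$, Proposition~\ref{p:dom}(iii) allows $c_1>0$.
Then $b_n\le e^{-ns}$ for large $n$, and the expansion can be chosen by
Lemma~\ref{l:eff}. Letting $s\uparrow\mathcal E_{\ex}(f)$ and
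$\epsilon\downarrow0$ slowly with $n$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tri}]
The compact sets $\{Q_{\ex}\le s\}\supset\Omega_s$ decrease to $K$ as
$s\to0$, which gives the first assertion. As $s\to\infty$, $u_s$ decreases
to a function that is psh or identically $-\infty$ on each component of
$\{Q_{\ex}<\infty\}$. On a component meeting $K$, the limit is $-\infty$ on
a real cube and hence everywhere. So $\bigcup_s\Omega_s$ is the union of
these components. Uniqueness of continuation gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:ns}]
For (i), average the estimators of Theorem~\ref{t:ex}(ii) over the strata,
and note that $Nnb_n^2\to0$.

For (ii), let $\mathcal R'$ be the minimax risk for $\int f\,d\pi$ when the
$\xi_i$ are drawn independently from an unknown law $\pi$ on $K$. Then
$\sqrt{\mathcal R'}\le\sqrt{\mathcal R_{N,n}}+N^{-1/2}\sup_K|f|$. We apply
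Theorem~1 and Proposition~4 of \cite{PW19} to the real bounded statistics
$h$ of order $n$, with the weak topology on the laws $\pi$. They give
\[
  \inf_h\sup_{\xi\in K}\{(\var_\xi h/N)^{1/2}+|\E_\xi h-f(\xi)|\}
  \le(1+\sqrt e)\sqrt{\mathcal R'} .
\]
If $N\mathcal R_{N,n}\le e^{o(n)}$, this yields estimators with variance at
most $e^{o(n)}$ and bias at most $e^{-ns+o(n)}$. That contradicts
Theorem~\ref{t:ex}(i).
\end{proof}

\subsection{Section~\ref{ss:im}: Implicit methods}\label{a:im}

In this subsection, $Q=Q_{\im}$.

\begin{proof}[Proof of Theorem~\ref{t:im}(i)]
Let $0<s<e(\delta)$. The bound \eqref{tele} holds with $a=0$ and the
present weight. Hence $\E_z\delta_n$ converges exponentially fast, locally
uniformly on $\Omega_s$, to a continuation of $f$. Its values on
$\Omega_s\cap\Xi$ lie in $\overline I$.

Suppose that $f(z_0)=b$ is an endpoint of $I$ for some
$z_0\in\Omega_s\cap\Xi$. Since $\delta_n-b$ is bounded and has constant
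sign, $\E_{z_0}(\delta_n-b)^2\le Ce^{-cn}$ for some $c>0$. By C5 and the
Cauchy--Schwarz inequality,
\[
  |\E_z\delta_n-b|^2\le Ce^{-cn}(\E_{z_0}|\omega_z|^4)^n\to0
\]
for $z$ near $z_0$. So $f\equiv b$ on a component of $\Omega_s$. That
component meets $K$, contrary to $f(K)\subset I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:im}(ii)]
Fix $0<s<s'<\mathcal E_{\im}(f,I)$ and $\epsilon>0$. By
Proposition~\ref{p:dom}, there are open sets with
$\Omega_s\Subset G\Subset G_1\Subset\Omega_{s'}$. Put
$S=\overline G\cap\Xi$. Choose a compact interval $J\subset I$ whose
interior contains $f(S)$, and put $J'=J+i[-1,1]$.

{\it Step 1: a pilot estimator.} Embed $\overline G_1$ by the expectations
of real statistics of order one. The image of $S$ is a compact subset of a
real Euclidean space, and so is polynomially convex. Polynomials in these
expectations therefore give $g=\E_z\hat g$ with $|g|\ge1$ on
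$\partial G_1$ and $|g|\le1/16$ on $S$. By averaging $\hat g$ over disjoint
sets of observations, we may assume $\|\hat g_i\|_{\ex}<1$. Let $m$ be its
order, and take $\Phi$ and $\phi_j$ from Lemma~\ref{l:eff}. For a small
$\gamma>0$, put
\[
  T_k=\sum_{j\le\gamma k}U_k\phi_j .
\]
Let $T_k^\circ$ equal $T_k$ if $T_k\in J'$, and a fixed point of $J$
otherwise.

Write $q_z=|p_z|e^{-Q(z)}$, a probability density. There is a neighborhood
$V\subset G_1$ of $S$ on which $|g(z)|\le1/8$, $|\E_{q_z}\hat g|\le1/8$,
and $\Phi(\E_{q_z}\hat g)$ stays at a positive distance from the complement
of $J'$. We claim that, for some $c>0$,
\begin{equation}\label{trunc}
  \E_{q_z}|T_k-T_k^\circ|^2\le Ce^{-2ck},\qquad z\in V .
\end{equation}

Let $1\le j\le\gamma k$. Divide the sample into $j$ blocks, each containing
$b=\lfloor k/(mj)\rfloor$ disjoint $m$-tuples. For $|\beta|=j$, the
statistic $U_k\hat g^\beta$ is the symmetrization of a product of $j$
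independent block averages. By Hoeffding's inequality \cite{Hoe63}, each
average has $L^r(q_z)$-norm at most $1/8+C\sqrt{r/b}$. Take
$r=4\gamma k/j\ge4$, and fix $\gamma$ so small that this bound is at most
$1/6$. Since $\sum_{|\beta|=j}|c_\beta|\le C_12^j$, we obtain
\[
  \|U_k\phi_j\|_{L^r(q_z)}\le C_13^{-j},\qquad
  q_z^{\otimes k}\big(|U_k\phi_j|>C_12^{-j}\big)
  \le(2/3)^{jr}=(2/3)^{4\gamma k}.
\]
Thus, outside an event of exponentially small probability, the terms with
$j>j_0$ contribute at most $C_12^{-j_0}$ to $T_k$. For fixed $j_0$, the
other terms are bounded $U$-statistics, and they concentrate exponentially
about their means \cite{Hoe63}. The sum of these means is within
$C_14^{-j_0}$ of $\Phi(\E_{q_z}\hat g)$. Taking $j_0$ large shows that
$T_k\notin J'$ has exponentially small probability, uniformly on $V$. As
$T_k$ is bounded in $L^4(q_z)$, the Cauchy--Schwarz inequality gives
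\eqref{trunc}.

For $z\in V$ we now have
\[
  |f(z)-\E_zT_k|\le C4^{-\gamma k},\qquad
  |\E_z(T_k-T_k^\circ)|\le Ce^{k(Q(z)-c)} .
\]
On $\overline G\setminus V$, the weight is bounded below by a positive
constant, and $|f-\E_zT_k^\circ|\le Ce^{kQ}$. After decreasing $c$,
\begin{equation}\label{pilot}
  |f(z)-\E_zT_k^\circ|\le Ce^{k(2Q(z)-c)},\qquad z\in\overline G .
\end{equation}
The constant $c$ is fixed from now on.

{\it Step 2: a small correction.} Choose statistics $\hat\ell_i$ of order
one with $\hat\ell_0=1$, $\|\hat\ell_i\|_{\im}\le1$, and
$\log|\ell|\ge Q-c/4$ on $\overline G$. Put
\[
  R_{2k}=e^{ck/2}(f-\E_zT_k^\circ),\qquad R_{2k+1}=0 .
\]
By \eqref{pilot}, $|R_j|\le C|\ell|^j$ on $G$. Fix $\kappa\in(0,1/2)$, and
then $0<\eta<\min(c\kappa/4,s/2)$. Since $u_s\ge0$ on $\partial G$,
Proposition~\ref{p:key} gives a new family $\hat w$, of some order $m'$,
with
\[
  |w|\ge1\text{ on }\partial G,\qquad\|\hat w_i\|_{\im}\le e^{m'\eta},
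  \qquad|w|\le e^{-m'(s-\eta)}\text{ on }K .
\]
Lemma~\ref{l:oka} gives
$R_j=\sum_{|\alpha|=j}\sum_\beta c_{\alpha\beta}\ell^\alpha w^\beta$ on
$K$. With $k=\lfloor\kappa n\rfloor$, define
\[
  \Delta_n=e^{-ck/2}\sum_{|\alpha|=2k,\ m'|\beta|\le n-2k}
  c_{\alpha\beta}\hat\ell^\alpha\hat w^\beta,\qquad
  \delta_n=\Re(U_nT_k^\circ+\Delta_n).
\]

Using $\theta=e^{-\eta}$ in Lemma~\ref{l:oka}, we get
$\|\Delta_n\|_{\im}\le Ce^{-ck/2+2\eta n}$, which is exponentially small.
Since $\Re U_nT_k^\circ\in J$, the estimator $\delta_n$ takes values in $I$
for large $n$. Its bias comes only from the terms with $m'|\beta|>n-2k$.
As $|\ell|\le1$ on $K$,
\[
  b_n\le Ce^{-ck/2+2k\eta}e^{-(n-2k)(s-2\eta)}
  \le Ce^{-n(1-2\kappa)(s-2\eta)} .
\]
By \eqref{trunc}, $\delta_n$ differs from
$\Re U_nT_k=\Re\sum_{j\le\gamma k}U_n\phi_j$ by an exponentially small
amount in $\|\cdot\|_{\ex}$. So the variance bound of Lemma~\ref{l:eff}
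holds for $\delta_n$.

Here $\epsilon$, $\kappa$, and $\eta$ can be taken arbitrarily small, and
$s$ can be any number below $\mathcal E_{\im}(f,I)$. A diagonal sequence
has the asserted properties.
\end{proof}

\subsection{Sections~\ref{s:per} and \ref{s:exam}}\label{a:exam}

\begin{proof}[Proof of Proposition~\ref{p:per}]
Put $\kappa(s)=\inf_{y>0}\{\Lambda(y)+s\}/y$. Then $\kappa(s)\tau-s$ is a
competitor, so $\Omega_s\subset\{\tau<s/\kappa(s)\}$. Conversely, the
maximum principle for the periodic subharmonic functions $v\circ\gamma$
gives
\[
  u_s\le-s+\frac{\Lambda(y)+s}{y}\,\tau\quad\text{on }\{\tau\le y\}.
\]
If $\tau(z)<s/\kappa(s)$, some $y$ makes the right-hand side negative at
$z$, and this $y$ necessarily exceeds $\tau(z)$. Hence
$\Omega_s=\{\tau<s/\kappa(s)\}$. The radius increases strictly with $s$, by
Proposition~\ref{p:dom}(iii). It is at most $\rho$ exactly when
$s(y-\rho)\le\rho\Lambda(y)$ for all $y$, which gives \eqref{closed}. For
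$Q_{\im}$ we have $\Xi=K$, so the range condition is automatic.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pen}]
Take the estimator \eqref{series} with $c_1>0$. Regard $\delta_n$ and the
symmetrized real parts of the $\phi_j$, again denoted by $\phi_j$, as
functions of the number of successes. A symmetric statistic of order $r$
satisfies $\|\phi\|_{\im}\le\sqrt{r+1}\,\|\phi\|_{\ex}$, because each count
has probability at least $1/(r+1)$ for some $p$. So $\|\phi_j\|_{\im}$
decays geometrically.

With $r=mj$, the statistic $\phi_j'(x)=r\{\phi_j(x+1)-\phi_j(x)\}$ of order
$r-1$ is unbiased for $d\E_p\phi_j/dp$. By uniqueness of unbiased functions
of the count,
\[
  n\{\delta_n(x+1)-\delta_n(x)\}=\sum_{1\le j\le n/m}U_{n-1}\phi_j'(x).
\]
Comparing sampling with and without replacement, the $j$-th term differs
from $\E_{x/(n-1)}\phi_j'$ by at most $r^2\|\phi_j'\|_{\im}/(n-1)$. The sum
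is therefore $f'(x/(n-1))+O(n^{-1})$ uniformly, and $\delta_n$ is strictly
increasing for large $n$. Subtract an affine function of $x/n$, of size at
most $b_n$, to make $\delta_n(0)=f(0)$ and $\delta_n(n)=f(1)$. This
preserves monotonicity, the bias bound up to a factor of two, and the
limiting variance.

For $0<x<n$, let $\theta_x$ be the logit of $f^{-1}(\delta_n(x))$. Choose a
smooth $\Psi$ such that $\Psi'$ is an increasing bijection $\R\to(0,n)$
with $\Psi'(\theta_x)=x$, and put
$\tilde l_n(\theta)=n\log(1+e^\theta)-\Psi(\theta)$. The penalized
log-likelihood is $x\theta-\Psi(\theta)$, so $f(\hat p)=\delta_n(x)$ for
all $x$. Finish by taking a diagonal sequence, as in
Theorem~\ref{t:ex}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:shr}]
In the coordinate $z=x+iy=\log(1+\sigma^2)$ we have
\[
  D=\{|y|<\pi/2\},\quad \Xi=\R,\quad K=[a,b],\quad f=e^{-z},\quad
  Q=-\tfrac12\log\cos y .
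\]
We solve the obstacle problem for the half-line $[a,\infty)$ by the
classical hodograph method. Put $T=\theta/2$ and $Y(t)=\arctan2t$, the
inverse function of $\partial Q/\partial y$. For $\Im\omega>0$, let
\[
  Z(\omega)=a+\frac1\pi\int_{-T}^T\frac{Y(t)}{\omega-t}\,dt
  =a+\frac2\pi\int_0^T\frac{tY(t)}{\omega^2-t^2}\,dt .
\]
On $(-T,T)$ the boundary values satisfy $\Im Z=-Y$. They trace an analytic
curve $\Gamma$ through $Z(0)=0$, and $\Re Z\to\infty$ at $\pm T$. Along
$(T,\infty)$, $Z$ decreases from $\infty$ to $a$. Along the positive
imaginary axis, it increases from $0$ to $a$. Thus $e^{-Z}$ is continuous
on the closed first quadrant, including infinity, and is injective on its
boundary. By the argument principle and symmetry, $Z$ maps the upper
half-plane conformally onto $W\setminus[a,\infty)$, where
$W=\Gamma+(0,\infty)$.

Define a harmonic function on this domain by
\[
  w(Z(\omega))=\Re\int_0^\omega i\zeta Z'(\zeta)\,d\zeta,
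  \qquad\text{so that}\quad w_x=-\Im\omega,\quad w_y=-\Re\omega .
\]
On $\Gamma$, the gradients of $w$ and $Q$ agree, and so do the values. On
the slit, $w$ is constant and equal to
\[
  -\int_0^\infty\{a-Z(ir)\}\,dr=-\int_0^TY(t)\,dt=-s_* .
\]
Since $w$ decreases in $x$ and increases in $|y|$, we have $-s_*\le w\le Q$
on $W$. Extend $w$ by $Q$ outside $W$. It is $C^1$ across $\Gamma$ and
attains its minimum on the slit, so it is subharmonic on $D$. Hence $w$ is
a competitor at level $s_*$ for every $b$. It vanishes on $(-\infty,0]$, so
$\Omega_{s_*}\cap\R\subset(0,\infty)$ and $\mathcal E_{\im}\ge s_*$.

Now let $s>s_*$. The same construction at level $s$ has a larger $T$, and
so a larger distance from $\Gamma$ to the slit along the real axis.
Translate it so that the slit is $[a,\infty)$, and call the results $w'$
and $W'$. Then $0\in W'$ and $w'(0)<0$. As $b\to\infty$, $u_s$ decreases to
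a subharmonic function that is at most $Q$, and at most $-s$ on the slit.
This limit is bounded above on $W'$, and $w'$ is bounded there. By the
Phragm\'en--Lindel\"of principle, the limit is at most $w'$ on $W'$. So
$0\in\Omega_s$ for large $b$. Since $f(0)=1\notin I$, we get
$\mathcal E_{\im}\le s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:geo}]
The estimand is real analytic, and we apply Corollary~\ref{c:tri}. For
Student's family, $Q_{\ex}$ is finite on $D=\{\Re\sigma>|\Im\mu|\}$
(Appendix~\ref{a:ver}). Put $\alpha=\mu+i\sigma$ and $\beta=\mu-i\sigma$,
so that $D=\{\Im\alpha>0>\Im\beta\}$. If $k=1$, then
\[
  \zeta:=\frac{\chi-1}{\chi+1}
  =\frac{(\alpha-i)(\beta+i)}{(\alpha+i)(\beta-i)}
\]
has modulus less than one on $D$. So
$t^2=4R^2\operatorname{artanh}^2\sqrt\zeta$ is holomorphic on $D$.

In the other cases, $\{Q_{\ex}<\infty\}$ is connected and contains a point
with $\sigma>0$ and $\mu=i(\sigma+1)/c$. For $k>1$ we have $c>1$, and any
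large $\sigma$ will do. For the normal family, this set is a convex tube in
the canonical parameters, and it contains every complex $\mu$ when $\sigma$
is the scale of a point of $K$. At such a point $\chi=-1$ and
$\partial\chi/\partial\mu\ne0$. A continuation $F$ of $t^2/R^2$ would
satisfy $\cosh\sqrt F=\chi$. But the entire function
$F\mapsto\cosh\sqrt F$ has derivative zero wherever its value is $-1$. This
is a contradiction.
\end{proof}

\section{Verification of the conditions}\label{a:ver}

In each case $K$ is assumed to satisfy the cube condition in C3. For the
multinomial model, C1--C4 are immediate from Section~\ref{ss:mult}, since
the constraint in \eqref{cr} determines $h$ up to a constant.

\medskip
\noindent{\it Exponential families.}
Let $p_z=e^{z\cdot t}/L(z)$, where $L(z)=\int e^{z\cdot t}d\nu$. Suppose
that the natural parameter space $\Theta$ is open, and that some
convolution power of the law of $t$ has a Lebesgue density on $\R^d$. Take
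$D=\{z:\Re z\in\Theta,\ L(z)\ne0\}$. Hyperplanes are null sets for the law
of $t$, which gives C1 and $\Xi=\Theta$. Condition C5 holds with
$\omega_z=e^{(z-\xi)\cdot t/2}\{L(\xi)/L(z)\}^{1/2}$, and the Fisher metric
is continuous. If $\bar\xi$ is the mean of $\pi$, then
\[
  \int\frac{|p_z|^2}{r_\pi}\,d\nu
  =\frac{L(2\Re z-\bar\xi)}{|L(z)|^2}\exp\int\log L\,d\pi .
\]
This is upper semicontinuous in $z$. With Lemma~\ref{l:weight}, it gives
C4.

For C2, suppose that $(p_{z_j})$ is uniformly integrable, and put
$y_j=\Re z_j$. Then $(p_{y_j})$ is also uniformly integrable, because
$p_{y_j}\le|p_{z_j}|$. If $y_j$ tends to a boundary point of $\Theta$, then
$L(y_j)\to\infty$ and $p_{y_j}\to0$ pointwise. If $|y_j|\to\infty$, the
sets $\{\epsilon<p_{y_j}<M\}$ are slabs of vanishing width, while
$\nu(p_{y_j}\ge M)\le1/M$. So $p_{y_j}\to0$ in probability. Both cases
contradict uniform integrability, so $(y_j)$ is relatively compact in
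$\Theta$. Finally, $|L(z_j)|/L(y_j)=1/\int|p_{z_j}|$ is bounded below. This
keeps $z_j$ away from the zeros of $L$, and it bounds $\Im z_j$ by the
Riemann--Lebesgue lemma. The same conclusions hold for any connected closed
complex submanifold of $D$.

\medskip
\noindent{\it Student's family.}
Let $\nu$ be the standard member of the family, and let
$D=\{\Im\alpha>0>\Im\beta\}$ as above. The map $z\mapsto p_z$ is
holomorphic into $L^\infty(\nu)$, and each $p_z$ is bounded away from zero.
The branch points $\alpha$ and $\beta$ determine $z$ and its tangent
vectors. These facts give C1, C4 and C5, with $Q_{\ex}$ finite.

For C2, take a uniformly integrable sequence. Pass to a subsequence along
which $\alpha$ and $\beta$ converge in the Riemann sphere. By Fatou's lemma
the normalizing constants are bounded, so a further subsequence converges
in $L^1$. Its limit has total mass one and a Lebesgue density proportional
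to
\[
  (x-\alpha)^{-(k+1)/2}(x-\beta)^{-(k+1)/2},
\]
where a factor is omitted if the corresponding limit is infinite. As
$k\ge1$, this is not integrable if a limit is real or if both are infinite.
If exactly one limit is infinite and the other is not real, the function is
not integrable for $k=1$, and has integral zero for $k>1$. Hence the limit
point lies in $D$.

\end{document}
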